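# A Rank Formula for the Decay Exponents of the Online M-SBL Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The online M-SBL algorithm of Joseph and Murthy learns the variances of jointly sparse vectors with one update per measurement vector. Its error was observed to follow a power law, with a numerically fitted exponent. In this paper, we ask what determines this exponent. We consider i.i.d. sparse vectors with a diagonal second moment matrix and finite fourth moments, and arbitrary fixed or i.i.d. measurement matrices. For every positive initialization, we find the decay exponent of every hyperparameter. Without noise, the exponents form the minimum norm base of a polymatroid defined by the ranks of column submatrices. With noise, the same law holds on a logarithmic scale, uniformly over bounded noise variances, until the hyperparameter reaches the noise level. In particular, for noiseless $m\times N$ Gaussian measurements of $s$-sparse vectors with $1\le s<m<(N+s)/2$ and learning rate $1/(k+1)$, the squared error after $k$ updates is almost surely asymptotic to a positive multiple of $k^{-2(m-s)/(N-s)}$.**

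***Index Terms*—Sparse Bayesian learning, multiple measurement vectors, online EM, convergence rate, polymatroid.**

## I. Introduction

Sparse Bayesian learning (SBL) [2] and its multiple measurement vector version, M-SBL [3], assign a variance to each entry of the unknown vectors. They recover the support by driving the unnecessary variances to zero. In an online implementation, each update consumes a measurement vector, so the speed of this decay decides how much data the algorithm needs.

Joseph and Murthy [1] introduced such an implementation and studied its limit points. They also fitted the curve $ak^{-p}$ to the mean squared error of the variances after $k$ measurements. For a learning rate of order $1/k$, they obtained $p=0.49$ for both Gaussian and Rademacher signals [1, Table II]. This is far from the value $p=1$ of a sample average. Our goal is to find out whether there is a true power law, and which property of the problem sets its exponent.

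The existing analyses that we know of do not decide this. The convergence theorem in [1] gives no rate, and its proof uses an invertible noise covariance. The support recovery guarantees in [3], [4] concern minimizers of the offline cost. The recent $\mathcal O(k^{-1/2})$ stationarity bounds in [5] are for other offline iterations, with positive noise variance. The general rate theory of online expectation-maximization (EM) [6] linearizes the mean field at a nondegenerate interior point. Here, the true parameter lies on the boundary. The mean field has a singular Jacobian there if noise is present, and is in general not differentiable otherwise.

The closest mathematical results come from scaling problems. Hirai and Sakabe [7] show that gradient descent on a smooth convex function whose gradient is bounded away from zero escapes in the direction given by the minimum norm point of the closure of its gradient set. Holmes [8] finds exact rates for Tyler's iteration, which balances leverage scores, at its critical threshold. These works treat deterministic iterations with a convex potential. The result of [7] suggests the form of our answer, but it does not apply: the M-SBL cost is nonconvex, the updates are random, and the signal can increase any of the variances.

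Our main contributions, for i.i.d. sparse vectors, are as follows:

- *Exponents:* We determine the exponent of every hyperparameter, uniformly in the noise level, with no condition on the distribution of the matrices or on the sparsity level (Theorem 1). The result covers the learning rates $(k+1)^{-\alpha}$ for all $0<\alpha\le1$, including the range $\alpha\le1/2$ that is left without a guarantee in [1].
- *Estimation error:* In the noiseless case, under a rank and moment condition, we find the exponent with which the algorithm approaches a genie that observes the sparse vectors directly (Theorem 2).
- *Exact power law:* If, in addition, the columns are in general position and the learning rates are square summable, we show that the rescaled inactive variances converge, and we identify their limit up to a scalar (Theorem 3). For learning rates $1/(k+k_0)$ and $2m<N+s$, this gives $p=2(m-s)/(N-s)$.

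We borrow three ideas. The minimum norm base is due to Fujishige [9]. The limit in Theorem 3 is the scaling of Barthe [10] and Forster [11]. Our potential function is the variable part of the Itakura–Saito divergence, and its use follows the Bregman divergence arguments for nonconvex mirror descent in [12].

*Notation:* The $i$th entry of a vector $v$ is $v[i]$, and $v(T)=\sum_{i\in T}v[i]$. The columns of $A$ are $a_i$, and $A_T$ contains those indexed by $T$. We write $(\cdot)^\dagger$ for the pseudo inverse, $\|\cdot\|$ for the Euclidean or spectral norm, and $\circ$ for the entrywise product. Also, $\Gamma=\mathrm{Diag}\{\gamma\}$, with any subscript.

## II. Problem Setup and Background

Consider the measurements

$$y_k=A_kx_k+\sigma n_k,\qquad k=1,2,\ldots, \tag{1}$$

where $A_k\in\mathbb R^{m\times N}$, $m<N$, and $\sigma\in[0,1]$ are known. We make the following assumptions.

(A1) The matrices $A_k$ are i.i.d. copies of a random matrix $A$. Its distribution is arbitrary, and it may be a constant.

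(A2) The $x_k$ are i.i.d., $\Gamma_{\rm opt}=\mathbb E\{x_kx_k^{\mathsf T}\}$ is diagonal, and $\mathbb E\|x_k\|^4<\infty$. The $n_k$ are i.i.d. standard Gaussian vectors. The three sequences are independent.

(A3) The initialization $\gamma_0$ is deterministic with positive entries. The learning rates $b_k\in(0,1)$ are deterministic, $\tau_k\triangleq\sum_{t\le k}b_t\to\infty$, and $b_k=\mathcal O((1+\tau_k)^{-\beta})$ for some $\beta\in(0,1]$.

The condition on $b_k$ holds for $(k+1)^{-\alpha}$ with $0<\alpha\le1$. It also holds for every nonincreasing, square summable sequence in $(0,1)$ with $\tau_k\to\infty$, since then $b_k\tau_k\le\sum_t b_t^2$. We denote the support of $\gamma_{\rm opt}$ by $S$, and let $s=|S|<N$.

### A. The Online M-SBL Algorithm

With $\Sigma_k=A_k\Gamma_{k-1}A_k^{\mathsf T}+\sigma^2I$, the algorithm [1, (37), (39)] computes

$$\hat x_k=\Gamma_{k-1}A_k^{\mathsf T}\Sigma_k^\dagger y_k,\qquad P_k=\Gamma_{k-1}-\Gamma_{k-1}A_k^{\mathsf T}\Sigma_k^\dagger A_k\Gamma_{k-1},$$

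$$\gamma_k=(1-b_k)\gamma_{k-1}+b_k\,\mathrm{Diag}\{P_k+\hat x_k\hat x_k^{\mathsf T}\}. \tag{2}$$

Let $\ell_{k,i}=\gamma_{k-1}[i]\,(A_k^{\mathsf T}\Sigma_k^\dagger A_k)_{ii}\in[0,1]$ be the leverage score of column $i$. Like the offline EM update [5], recursion (2) is multiplicative:

$$\gamma_k[i]=\gamma_{k-1}[i]\left(1-b_k\ell_{k,i}+b_k\frac{\hat x_k[i]^2}{\gamma_{k-1}[i]}\right). \tag{3}$$

In particular, for every $\sigma$,

$$\gamma_k[i]\ge\gamma_0[i]\prod_{t\le k}(1-b_t)>0. \tag{4}$$

An entry initialized at zero remains zero under (2), so the positivity in (A3) is needed.

### B. The Exponent Vector

For $T\subseteq S^c$, let $r(T)$ be the expected number of dimensions that the columns in $T$ add to the span of the active columns:

$$r(T)=\mathbb E\{\mathrm{Rank}\,A_{S\cup T}-\mathrm{Rank}\,A_S\}.$$

This function is nondecreasing and submodular, with $r(\emptyset)=0$. Hence, its base polytope

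$$\{v\in\mathbb R^{S^c}:\ v(T)\le r(T)\ \ \forall T\subseteq S^c,\quad v(S^c)=r(S^c)\}$$

is nonempty [9]. We define $\theta$ as its point of smallest Euclidean norm, and set $\theta[j]=0$ for $j\in S$. A set $T\subseteq S^c$ is *tight* if $\theta(T)=r(T)$.

**Lemma 1** (Fujishige [9])**.** *The vector $\theta$ is nonnegative, and every level set $\{i\in S^c:\theta[i]\le c\}$ is tight.*

*Proof:* We have $\theta[i]\ge r(S^c)-r(S^c\setminus\{i\})\ge0$. By submodularity, unions and intersections of tight sets are tight. If $\theta[i]\le c<\theta[j]$, moving a little mass from $j$ to $i$ reduces the norm. So, some tight set $T_{ij}$ contains $i$ but not $j$. The level set equals $\bigcup_i\bigcap_jT_{ij}$. ∎

It follows that the smallest exponent outside the support is

$$\theta_*\triangleq\min_{i\in S^c}\theta[i]=\min_{\emptyset\ne T\subseteq S^c}\frac{r(T)}{|T|}. \tag{5}$$

We say that $A$ is in *general position* if, almost surely (a.s.), any $m$ of its columns are linearly independent. In this case, by symmetry,

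$$\theta[i]=\frac{\max\{m-s,0\}}{N-s},\qquad i\in S^c. \tag{6}$$

## III. Convergence Analysis

Let $L=\log(1/\sigma^2)$, with $L=\infty$ for $\sigma=0$. We say that a statement indexed by $k$ holds *eventually* if

$$\lim_{K\to\infty}\ \sup_{\sigma\in[0,1]}\ \mathbb P\{\text{it fails for some }k\ge K\}=0.$$

For each fixed $\sigma$, such a statement a.s. holds for all large $k$. The uniformity also lets us take $k\to\infty$ and $\sigma\to0$ together.

### A. Decay of the Hyperparameters

We begin with a limit on how fast any hyperparameter can fall.

**Proposition 1.** *Under (A1)–(A3), for every $i$ and $\epsilon>0$, eventually*

$$\log\gamma_k[i]\ge-\min\{\theta[i]\tau_k,L\}-\epsilon\tau_k.$$

*Proof:* See Appendix A. ∎

A potential function shows that the sum $\sum_i\log\gamma_k[i]$ falls as fast as these $N$ bounds allow. Thus, each of them is attained, which is our main result.

**Theorem 1.** *Under (A1)–(A3), for every $i$ and $\epsilon>0$, eventually*

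$$\big|\log\gamma_k[i]+\min\{\theta[i]\tau_k,L\}\big|\le\epsilon\tau_k. \tag{7}$$

*In particular, if $\sigma=0$ and $b_k=1/(k+1)$, then $\gamma_k[i]=k^{-\theta[i]+o(1)}$ a.s.*

*Proof:* See Appendix B. ∎

Theorem 1 has several consequences.

- The exponents depend only on the support and on ranks. The signal powers, the signal distribution, the initialization and the conditioning of $A$ affect only the lower order terms.
- The sparsity level matters. For $\sigma=0$, $b_k=1/(k+1)$ and $A$ in general position, the inactive variances decay as a negative power of $k$ if and only if $s<m$.
- General position is optimal. If $A_S$ has full column rank a.s., taking $T=S^c$ in (5) gives $\theta_*\le(m-s)/(N-s)$.
- Different entries can have different exponents. Let $S=\{1\}$ and let the columns be $e_1,\ e_2,\ e_2+e_1,\ e_2-e_1,\ e_3,\ e_3+e_1$ in $\mathbb R^3$. Then $\theta=(0,\frac13,\frac13,\frac13,\frac12,\frac12)$. An arbitrarily small generic perturbation changes the last five entries to $\frac25$.
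- For fixed $\sigma>0$ and $b_k=1/(k+1)$, we have $\gamma_k[i]=k^{o(1)}$ a.s. Hence, a power law seen in a noisy experiment is a transient.

The next corollary measures the length of this transient.

**Corollary 1.** *Assume (A1)–(A3) and $\theta_*>0$, and fix $\delta\in(0,1)$. Let $K_\sigma$ be the first $k$ with $\max_{i\in S^c}\gamma_k[i]\le\sigma^{2\delta}$. Then $\tau_{K_\sigma}/L\to\delta/\theta_*$ in probability as $\sigma\downarrow0$.*

*Proof:* Choose $K$ such that (7) holds for all $i$ and $k\ge K$ with probability close to one. By (4), $K_\sigma>K$ for small $\sigma$. Then (7) gives $(\theta_*+\epsilon)\tau_{K_\sigma}\ge\delta L$. Next, consider the first $k$ with $(\theta_*-\epsilon)\tau_k\ge\delta L$. For small $\epsilon$ and large $L$, it satisfies $k\geq K$ and $\theta_*\tau_k\le L$, so (7) gives $K_\sigma\le k$. Now let $\epsilon\to0$. ∎

Thus, the learning rate $1/(k+1)$ needs $(1/\sigma^2)^{\delta/\theta_*+o(1)}$ measurement vectors to reach this level. The rate $(k+1)^{-\alpha}$ with $\alpha<1$ needs asymptotically $((1-\alpha)\delta L/\theta_*)^{1/(1-\alpha)}$, which is polylogarithmic in the signal-to-noise ratio (SNR).

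### B. Estimation Error in the Noiseless Case

Let $B=A_S^\dagger A_{S^c}$, and define $B_k$ from $A_k$ in the same way. We add one assumption.

(A4) We have $s\ge1$ and $\theta_*>0$, the matrix $A_S$ has full column rank a.s., and $\mathbb E\|B\|^{2\delta}<\infty$ for every $\delta\in(0,1)$.

For a fixed matrix, (A4) says that the active columns are independent and that their span contains no other column. It also holds for standard Gaussian matrices, with or without column normalization, whenever $1\le s<m$. Indeed, $\|A_S^\dagger\|_F^2$ is the sum of the inverse squared distances of each active column from the span of the others. Before normalization, these squared distances are chi-squared with $m-s+1\ge2$ degrees of freedom.

We compare the algorithm with a genie that observes the sparse vectors and computes

$$\bar\gamma_k=(1-b_k)\bar\gamma_{k-1}+b_k\,x_k\circ x_k,\qquad\bar\gamma_0=0.$$

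**Theorem 2.** *Under (A1)–(A4) with $\sigma=0$, a.s.,*

$$\|\gamma_k-\bar\gamma_k\|=e^{-(\theta_*+o(1))\tau_k}, \tag{8}$$

$$\|\hat x_k-x_k\|\le e^{-(\theta_*+o(1))\tau_k}\,\|B_k\|(1+\|B_k\|)\,\|x_k\|. \tag{9}$$

*Proof:* See Appendix C. ∎

The running average $\bar\gamma_k$ tends to $\gamma_{\rm opt}$ in mean square. So, in this setting, $\gamma_k\to\gamma_{\rm opt}$ in probability for all the learning rates in (A3). For Gaussian matrices, $m=s+1$ suffices, however large $N$ is.

We next remove the $o(1)$ from the exponent. Let $\tilde a_i$ be the projection of $a_i$ onto the orthogonal complement of the range of $A_S$. For a positive vector $\omega$ indexed by $S^c$, define the projected leverage scores

$$\tilde\ell_i(\omega)=\omega[i]\,\tilde a_i^{\mathsf T}\Big(\sum_{j\in S^c}\omega[j]\tilde a_j\tilde a_j^{\mathsf T}\Big)^{\dagger}\tilde a_i .$$

**Theorem 3.** *Assume (A1)–(A4), $\sigma=0$ and $\sum_kb_k^2<\infty$, and let $A$ be in general position. Then, a.s., $e^{\theta_*\tau_k}\gamma_k[i]\to\omega[i]\in(0,\infty)$ for every $i\in S^c$. The limit is a random multiple of a deterministic vector $\omega_*$, which is the unique positive solution, up to scale, of*

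$$\mathbb E\,\tilde\ell_i(\omega_*)=\frac{m-s}{N-s},\qquad i\in S^c. \tag{10}$$

*Proof:* See Appendix D. ∎

For i.i.d. columns, symmetry shows that all entries of $\omega_*$ are equal. For a fixed matrix, (10) defines the weights that put the projected columns in radial isotropic position [10], [11]. Thus, the variances that the algorithm discards compute a Forster transform.

**Corollary 2.** *Assume (A1)–(A4), $\sigma=0$ and $b_k=1/(k+k_0)$ with $k_0>0$.*

*(a) If $\theta_*\le1/2$, then $\|\gamma_k-\gamma_{\rm opt}\|^2=k^{-2\theta_*+o(1)}$ a.s.*

*(b) If $\theta_*>1/2$, then $\sqrt k(\gamma_k-\gamma_{\rm opt})$ converges in distribution to $\mathcal N(0,\mathrm{Cov}\{x_1\circ x_1\})$, as it does for the genie.*

*(c) If $A$ is in general position and $2m<N+s$, then there is a random $a\in(0,\infty)$ such that*

$$\|\gamma_k-\gamma_{\rm opt}\|^2\sim a\,k^{-2(m-s)/(N-s)}\quad\text{a.s.} \tag{11}$$

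*Proof:* Here, $\tau_k-\log k$ converges and $\bar\gamma_k=(k+k_0)^{-1}\sum_{t\le k}x_t\circ x_t$. The law of the iterated logarithm gives $\|\bar\gamma_k-\gamma_{\rm opt}\|\le k^{-1/2+o(1)}$ a.s. Together with (8), this gives the upper bound in (a), and Theorem 1 on $S^c$ gives the lower bound. Part (b) follows from (8) and the central limit theorem. Part (c) is proved in Appendix E. ∎

*Remark:* Two temporally correlated cases reduce to the above results.

1. Let $\sigma=0$, let $A$ be fixed, and let $x_k=\rho x_{k-1}+z_k$ with $0\le\rho<1$, where the $z_k$ satisfy (A2). Given the past, observing $y_k$ is the same as observing $y_k-\rho y_{k-1}=Az_k$. Hence, the zero lag Kalman version of the algorithm in [1] is (2) applied to $z_k/\sqrt{1-\rho^2}$, and its exponents do not depend on $\rho$.
2. Let $x_k=x$ be constant, and let the law of $A$ be invariant under sign changes of the columns. If $\Xi_k$ are independent diagonal matrices of random signs, then $A_k\Xi_k$ and $\Xi_kx$ satisfy (A1) and (A2), and produce the same $\gamma_k$. So, the results apply to (2) with $\gamma_{\rm opt}=x\circ x$.

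## IV. Comparison with Reported Simulations

The experiments in [1] use normalized Gaussian matrices with $N=60$, $m=20$ and $s=6$. For these dimensions, (11) gives $p=14/27\approx0.52$ for every signal distribution satisfying (A2). The fitted value, with one measurement vector per update, is $0.49$ for both of the distributions tested. For $\alpha=0.8$ and $\alpha=0.6$, the fitted exponents are larger. This agrees qualitatively with Theorem 1, under which the noiseless decay of the inactive variances is then faster than any power of $k$.

This comparison is only indicative. The fits use averaged errors over a finite horizon at an SNR of 20 dB, whereas (11) is a pathwise noiseless limit. We report no new simulations.

## V. Conclusions

For i.i.d. sparse vectors, we showed that the decay exponents of online M-SBL form the minimum norm base of an expected rank function, and that noise cuts off the decay at the noise level. Without noise, the learning rate $1/(k+1)$ gives the inactive variances the exponent $(m-s)/(N-s)$ when $s<m$ and the columns are in general position. No matrix with independent active columns improves the slowest exponent. This explains why that learning rate is slow when $m\ll N$. Finding the exponents when the signals are temporally correlated and the matrices also vary with time remains open in general.

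## Appendix A: Proof of Proposition 1

Let $\mathbb E_{k-1}$ denote expectation given all the variables up to time $k-1$, and let $\mathbb E_A$ condition on $A_k$ as well. Constants $C$ do not depend on $k$, $\sigma$ or the current iterate. When studying one update, we write $\gamma,\gamma',A,\Sigma,b$ for $\gamma_{k-1},\gamma_k,A_k,\Sigma_k,b_k$.

Let $\Sigma_{\rm opt}=A\Gamma_{\rm opt}A^{\mathsf T}+\sigma^2I$, and let $\Sigma^{\dagger/2}$ be the square root of $\Sigma^\dagger$. Define

$$c_i=\gamma[i]^{1/2}\Sigma^{\dagger/2}a_i,\qquad\tilde y=\Sigma^{\dagger/2}y,\qquad X_i=(c_i^{\mathsf T}\tilde y)^2,\qquad\xi_i=X_i-\ell_i.$$

Then $\ell_i=\|c_i\|^2$ and $\sum_ic_ic_i^{\mathsf T}\preceq I$, and (3) reads $\gamma'[i]=\gamma[i](1+b\xi_i)$. The Gram matrix of the $c_i$ is $H=\Gamma^{1/2}A^{\mathsf T}\Sigma^\dagger A\Gamma^{1/2}\preceq I$. Further, let

$$w_i=\frac{\gamma_{\rm opt}[i]}{\gamma[i]},\qquad W=\sum_iw_i,\qquad\lambda=\sum_iw_i\ell_i\le W,$$

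$$Y=\sum_i(w_i-1)c_ic_i^{\mathsf T}=\Sigma^{\dagger/2}(\Sigma_{\rm opt}-\Sigma)\Sigma^{\dagger/2}.$$

We write $w_i'$ and $W_k$ for the values at $\gamma'$ and $\gamma_k$. Since $\Sigma_{\rm opt}\succeq\gamma_{\rm opt}[i]a_ia_i^{\mathsf T}$,

$$q_i\triangleq\mathbb E_AX_i=\ell_i+c_i^{\mathsf T}Yc_i\ge w_i\ell_i^2,\qquad\mathbb E_A\|\tilde y\|^2\le\lambda+m. \tag{12}$$

Let $\zeta$ stack $n_k$ and the entries $x_k[j]/\gamma_{\rm opt}[j]^{1/2}$, $j\in S$. Then $\mathbb E\zeta\zeta^{\mathsf T}=I$ and $\mu\triangleq\mathbb E\|\zeta\|^4\in[1,\infty)$. As $\tilde y$ is linear in $\zeta$, the Cauchy–Schwarz inequality gives

$$\mathbb E_AX_i^2\le\mu q_i^2,\qquad\|\tilde y\|^2\le(\lambda+m)\|\zeta\|^2. \tag{13}$$

We need two lemmas. The first relates these quantities to ranks.

**Lemma 2.** *For every $\epsilon>0$, there is an $M\ge1$ such that the following hold for all $\sigma$ and all positive $\gamma$, with expectations over $A$.*

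*(a) If $T,U$ are disjoint and $\gamma[j]\ge M\gamma[i]$ for all $i\in T$, $j\in U$, then*

$$\mathbb E\sum_{i\in T}\ell_i\le\mathbb E\{\mathrm{Rank}\,A_{T\cup U}-\mathrm{Rank}\,A_U\}+\epsilon.$$

*(b) If $U\subseteq S^c$ and $\gamma[i]\ge M\sigma^2$ for all $i\in U$, then $\mathbb E\min\{m,\|Y\|_F^2\}\ge r(U)-\epsilon$.*

*Proof:* (a) Let $d=\mathrm{Rank}\,A_{T\cup U}-\mathrm{Rank}\,A_U$ and $\chi=\|A_U^\dagger A_T\|$, with $\chi=0$ if $U$ is empty. The vectors $v$ for which $A_T\Gamma_T^{1/2}v$ lies in the range of $A_U$ form a subspace of codimension $d$. For such a $v$, set $z=A_U^\dagger A_T\Gamma_T^{1/2}v$. Since $H_{UU}\preceq I$,

$$v^{\mathsf T}H_{TT}v=z^{\mathsf T}A_U^{\mathsf T}\Sigma^\dagger A_Uz\le z^{\mathsf T}\Gamma_U^{-1}z\le\chi^2\|v\|^2/M.$$

Hence, at most $d$ eigenvalues of $H_{TT}$ exceed $\chi^2/M$, and $\mathrm{Tr}\,H_{TT}\le d+N\min\{1,\chi^2/M\}$.

(b) Let $\mathcal V$ be the orthogonal complement of the range of $A_S$ within the range of $A_{S\cup U}$. Let $d=\dim\mathcal V$ and $\chi=\|A_{S\cup U}^\dagger\|$. For $v\in\mathcal V$,

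$$v^{\mathsf T}\Sigma_{\rm opt}v=\sigma^2\|v\|^2\le\sigma^2\chi^2\|A_U^{\mathsf T}v\|^2\le(\chi^2/M)\,v^{\mathsf T}\Sigma v.$$

So, the Rayleigh quotient of $Y$ is at most $\chi^2/M-1$ on the $d$-dimensional space $\Sigma^{1/2}\mathcal V$. This gives $\min\{m,\|Y\|_F^2\}\ge d\max\{1-\chi^2/M,0\}^2$.

In both parts, $\chi$ is finite and does not depend on $\gamma$ or $\sigma$. There are finitely many sets, so dominated convergence as $M\to\infty$ completes the proof. ∎

The second lemma shows that the signal protects the active variances.

**Lemma 3.** *If $b\le1/(8\mu)$ and $j\in S$, then $\mathbb E_Aw_j'\le w_j+4b$.*

*Proof:* If $\ell_j=0$, then $w'_j=w_j$. If $q_j<2\ell_j$, then $w_j\ell_j<2$ by (12), and $w_j'\le w_j(1+2b\ell_j)\le w_j+4b$. Otherwise, $\xi_j\ge\tilde\xi\triangleq2\ell_jX_j/q_j-\ell_j\geq-1$, where $\mathbb E_A\tilde\xi=\ell_j$ and $\mathbb E_A\tilde\xi^2\le4\mu\ell_j^2$. Using

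$$(1+z)^{-1}\le1-z+2z^2,\qquad z\ge-1/2, \tag{14}$$

we get $\mathbb E_Aw_j'\le w_j(1-b\ell_j+8\mu b^2\ell_j^2)\le w_j$. ∎

We also use the following form of the supermartingale maximal inequality. If nonnegative adapted sequences satisfy $\mathbb E_{k-1}Z_k\le Z_{k-1}+R_{k-1}$ for $k>k_1$, then

$$\mathbb P\Big\{\sup_{k\ge k_1}Z_k>t\Big\}\le\frac1t\Big(\mathbb EZ_{k_1}+\sum_{k\ge k_1}\mathbb ER_k\Big). \tag{15}$$

If the bracket is bounded uniformly in $\sigma$, then $Z_k$ is eventually below any given deterministic sequence that tends to infinity. In each use below, $k_1$ is deterministic, and (4) bounds $Z_{k_1}$ uniformly in $\sigma$.

We now prove the proposition in three steps.

*Step 1: Active entries.* Lemma 3 and (4) give $\mathbb EW_k\le C(1+\tau_k)$. Since $\sum_kb_k(1+\tau_k)^{-1-\beta/4}<\infty$, we can apply (15) to $W_k(1+\tau_k)^{-1-\beta/4}$. Thus, eventually,

$$1+W_k\le(1+\tau_k)^{1+\beta/2}. \tag{16}$$

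This proves the proposition for $i\in S$.

*Step 2: The rank bound.* Fix $i\in S^c$, and let $c=\theta[i]$ and $T=\{j\in S^c:\theta[j]\le c\}$. Take $M$ from Lemma 2, and choose $\eta\in(0,1]$ with $N(1-M^{-\eta})\le\epsilon$. Set $z_j=\gamma[j]^{-\eta}$, $Z=\sum_{j\in T}z_j$ and $z_S=\sum_{j\in S}z_j\le C(1+W)$. With $T_t=\{j\in T:z_j>t\}$,

$$\sum_{j\in T}z_j\,\mathbb E_{k-1}\ell_j=\int_0^\infty\sum_{j\in T_t}\mathbb E_{k-1}\ell_j\,dt.$$

Call $t$ bad if $t<z_S$, or if $t\in(M^{-\eta}z_j,z_j)$ for some $j\in T$. The bad values have measure at most $z_S+\epsilon Z/N$, and the integrand is at most $N$. For every other $t$ with $T_t\neq\emptyset$, Lemma 2(a) applies to $T_t$ and $U=S\cup(T\setminus T_t)$. As $T$ is tight, the integrand is then at most

$$r(T)-r(T\setminus T_t)+\epsilon\le\theta(T_t)+\epsilon\le(c+\epsilon)|T_t|.$$

Therefore, the integral is at most $(c+2\epsilon)Z+Nz_S$.

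By (3), one update multiplies $z_j$ by at most $(1-b\ell_j)^{-\eta}\le1+\eta b\ell_j/(1-b)$. So, for large $k$, the value $Z_k$ of $Z$ at $\gamma_k$ satisfies

$$\mathbb E_{k-1}Z_k\le e^{\eta(c+3\epsilon)b_k}Z_{k-1}+Cb_k(1+W_{k-1}).$$

We apply (15) to $e^{-\eta(c+3\epsilon)\tau_k}Z_k$, using $\mathbb EW_k\le C(1+\tau_k)$. Eventually $Z_k\le e^{\eta(c+4\epsilon)\tau_k}$, and hence $\log\gamma_k[i]\ge-(\theta[i]+4\epsilon)\tau_k$.

*Step 3: The noise bound.* Now let $Z_k=\sigma^2/\gamma_k[i]$, with $\sigma>0$. Since $\Sigma\succeq\sigma^2I$, we have $Z_{k-1}\ell_i\le\min\{Z_{k-1},\|a_i\|^2\}$. Choose $Q$ with $\mathbb P\{\|a_i\|^2>Q\}\le\epsilon$. For $b_k\le1/2$,

$$\mathbb E_{k-1}Z_k\le(1+2\epsilon b_k)Z_{k-1}+2Qb_k.$$

Applying (15) to $e^{-2\epsilon\tau_k}Z_k$ shows that eventually $\log\gamma_k[i]\ge-L-3\epsilon\tau_k$. This bound is trivial for $\sigma=0$. As $\epsilon$ is arbitrary, Steps 2 and 3 complete the proof. ∎

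## Appendix B: Proof of Theorem 1

We use the potential $\Phi(\gamma)=\sum_i(\log\gamma[i]+w_i)$. Let $J=48N\mu$ and $\lambda_0=2N(J+1)$. Define $h=\|Y\|_F^2$ if $\lambda\le\lambda_0$, and $h=\lambda$ otherwise. Since $\lambda_0>m$,

$$h\ge\min\{m,\|Y\|_F^2\}. \tag{17}$$

**Lemma 4.** *If $b\le1/J$, there is a random variable $G$ such that*

$$\Phi(\gamma')-\Phi(\gamma)\le bG+Cb^2(1+\|\zeta\|^4),$$

$$\mathbb E_AG\le-h,\qquad\mathbb E_AG^2\le C(1+W)(1+h).$$

*Proof:* First, let $\lambda\le\lambda_0$. From $\log(1+z)\le z$ and (14),

$$\Phi(\gamma')-\Phi(\gamma)\le bG+2b^2\sum_iw_i\xi_i^2,\qquad G=\sum_i(1-w_i)\xi_i.$$

By (12), $\mathbb E_AG=\sum_i(1-w_i)c_i^{\mathsf T}Yc_i=-\|Y\|_F^2$. Also, $|\xi_i|\le\ell_i(1+\|\tilde y\|^2)$, which gives

$$|G|\le(m+\lambda_0)(1+\|\tilde y\|^2),\qquad\sum_iw_i\xi_i^2\le\lambda_0(1+\|\tilde y\|^2)^2.$$

The claims now follow from (13).

Next, let $\lambda>\lambda_0$, and choose $j$ with $w_j\ell_j\ge\lambda/N$. By (12), $q_j\ge2(J+1)\ell_j>0$. By (13) and the Paley–Zygmund inequality, the event $\mathcal E=\{X_j\ge q_j/2\}$ has conditional probability at least $1/(4\mu)$. On this event, $\xi_j\ge J\ell_j$, so

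$$w_j'-w_j\le-\frac{bJw_j\ell_j}{1+bJ\ell_j}\le-\frac{bJ\lambda}{2N}.$$

In all cases, $w_i'-w_i\le2bw_i\ell_i$ and $\sum_i\log(1+b\xi_i)\le b\|\tilde y\|^2$. Hence, $\Phi(\gamma')-\Phi(\gamma)\le bG$ with

$$G=\|\tilde y\|^2+2\lambda-\frac{J\lambda}{2N}\mathbf 1_{\mathcal E}.$$

Finally, (12) and (13) give $\mathbb E_AG\le m-3\lambda\le-h$ and $\mathbb E_AG^2\le C\lambda^2\le CWh$. ∎

*Proof of Theorem 1:* Fix $\epsilon\in(0,1/2)$ and $\delta>0$, and take $M$ from Lemma 2. Let $K$ be large enough that $b_t\le1/J$ for $t>K$. For such $t$ and for $k\ge K$, define

$$\bar h_t=\mathbb E_{t-1}h_t,\qquad e_t=b_t(G_t-\mathbb E_{t-1}G_t),\qquad V_k=1+\tau_k+\sum_{t=K+1}^kb_t\bar h_t.$$

The sequence $V_t$ is increasing and predictable. Let $I_t$ be the indicator of $1+W_{t-1}\le(1+\tau_t)^{1+\beta/2}$. By Lemma 4 and (A3),

$$\frac{I_t\,\mathbb E_{t-1}e_t^2}{V_t^2}\le C(1+\tau_t)^{1-\beta/2}\,\frac{V_t-V_{t-1}}{V_t^2}\le C\,\frac{V_t-V_{t-1}}{V_t^{1+\beta/2}}.$$

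The right side sums over $t>K$ to at most $C(1+\tau_K)^{-\beta/2}$. By Doob's inequality, the martingale $\sum_{t=K+1}^kI_te_t/V_t$ stays in $[-\epsilon/2,\epsilon/2]$ with probability tending to one as $K\to\infty$, uniformly in $\sigma$. On this event, summation by parts gives $\sum_{t=K+1}^kI_te_t\le\epsilon V_k$ for all $k$. For the second order terms, we have

$$\mathbb E\sum_{t>K}\frac{b_t^2(1+\|\zeta_t\|^4)}{1+\tau_t}\le C(1+\tau_K)^{-\beta}.$$

We combine these bounds with Markov's inequality, (16) and Proposition 1. For a sufficiently large $K$ and every $\sigma$, the following hold for all $k>K$ and all $i$, outside an event of probability at most $\delta$:

$$\Phi(\gamma_k)\le\Phi(\gamma_K)-(1-2\epsilon)\sum_{t=K+1}^kb_t\bar h_t+2\epsilon(1+\tau_k), \tag{18}$$

$$\gamma_{k-1}[i]\ge Me^{-(\theta[i]+\epsilon)\tau_k}. \tag{19}$$

Let $U_t=\{i\in S^c:(\theta[i]+\epsilon)\tau_t\le L\}$, which is tight by Lemma 1. By (19), $\gamma_{t-1}[i]\ge M\sigma^2$ on $U_t$. So, (17) and Lemma 2(b) give $\bar h_t\ge\theta(U_t)-\epsilon$. Also, for $i\in S^c$,

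$$\theta[i]\sum_{t\le k:\ i\in U_t}b_t\ge\theta[i]\Big(\min\Big\{\tau_k,\frac L{\theta[i]+\epsilon}\Big\}-1\Big)\ge\min\{\theta[i]\tau_k,L\}-\epsilon\tau_k-\theta[i].$$

With $\Lambda_k=\sum_i\min\{\theta[i]\tau_k,L\}\le m\tau_k$, it follows that

$$\sum_{t=K+1}^kb_t\bar h_t\ge\Lambda_k-(N+1)\epsilon\tau_k-m(1+\tau_K).$$

For the fixed $K$, (3), (4) and (13) give $\Phi(\gamma_K)\le C_K(1+\sum_{t\le K}\|\zeta_t\|^2)$, a bound that does not depend on $\sigma$. Substituting in (18), and noting that $\delta$ is arbitrary, we find that eventually

$$\sum_i\big(\log\gamma_k[i]+\min\{\theta[i]\tau_k,L\}\big)\le\Phi(\gamma_k)+\Lambda_k\le(2m+N+4)\epsilon\tau_k.$$

By Proposition 1, each term on the left is eventually at least $-\epsilon\tau_k$. Hence, each is eventually at most $(2m+2N+3)\epsilon\tau_k$, and (7) follows. ∎

## Appendix C: Proof of Theorem 2

We use the Robbins–Siegmund theorem [13]: if nonnegative adapted sequences satisfy $\mathbb E_{k-1}Z_k\le Z_{k-1}-U_{k-1}+R_{k-1}$ and $\sum_kR_k<\infty$ a.s., then $Z_k$ converges and $\sum_kU_k<\infty$ a.s. In particular, a nonnegative adapted series converges a.s. if the series of its conditional means does.

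For $\sigma=0$, the matrix $H$ is the orthogonal projector onto the range of $\Gamma^{1/2}A^{\mathsf T}$. Define

$$u=\Gamma^{-1/2}x,\qquad\nu=\frac{\max_{i\in S^c}\gamma[i]}{\min_{j\in S}\gamma[j]},\qquad\kappa=\sum_{j\in S}(1-\ell_j),\qquad g=\kappa(1+\|u\|^2),$$

so that $\Gamma^{-1/2}\hat x=Hu$. By Theorem 1, a.s., $\nu=e^{-(\theta_*+o(1))\tau_k}$ at the $k$th update, while $W_k$ and the active variances are $e^{o(\tau_k)}$.

Let $v$ be supported on $S$. The vector $\Gamma^{1/2}A^{\mathsf T}(A_S^\dagger)^{\mathsf T}\Gamma_S^{-1/2}v_S$ is in the range of $H$. It agrees with $v$ on $S$, and equals $\Gamma_{S^c}^{1/2}B^{\mathsf T}\Gamma_S^{-1/2}v_S$ on $S^c$. Therefore,

$$\|(I-H)v\|^2\le\nu\|B\|^2\|v\|^2. \tag{20}$$

Taking $v=u$ gives $\|\hat x_{S^c}\|\le\nu\|B\|\|x\|$. Since $A\hat x=Ax$, we have $\hat x_S-x_S=-B\hat x_{S^c}$, and (9) follows.

Taking coordinate vectors in (20) gives $\kappa\le s\min\{1,\nu\|B\|^2\}\le s\nu^\delta\|B\|^{2\delta}$ for every $\delta\in(0,1)$. Hence, $\mathbb E_{k-1}g_k\le C(1+W_{k-1})\nu^\delta$. Choosing $\delta$ close to one, we obtain, a.s.,

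$$\sum_kb_ke^{c\tau_k}\mathbb E_{k-1}g_k<\infty,\qquad\sum_kb_ke^{c\tau_k}g_k<\infty,\qquad0\le c<\theta_*. \tag{21}$$

The $S\times S$ block of $I-H$ is positive semidefinite with trace $\kappa$. Consequently,

$$\sum_{i\in S^c}X_i\le u^{\mathsf T}(I-H)u\le\kappa\|u\|^2,\qquad\big|X_j-u[j]^2\big|\le2\kappa\|u\|^2\quad(j\in S). \tag{22}$$

For $j\in S$, the difference $d_k=\gamma_k[j]-\bar\gamma_k[j]$ satisfies

$$d_k=(1-b_k)d_{k-1}+b_kf_k,\qquad f_k=(P_k)_{jj}+\hat x_k[j]^2-x_k[j]^2. \tag{23}$$

By (22), $|f_k|\le2\gamma_{k-1}[j]g_k$. As $\theta_*\le1$, for $0\le c<\theta_*$ we get

$$e^{c\tau_k}|d_k|\le|d_0|+\sum_{t\ge1}b_te^{c\tau_t}|f_t|.$$

The series is finite by (21) with a slightly larger $c$. On $S^c$, we have $\bar\gamma_k=0$, and the largest entry of $\gamma_k$ is $e^{-(\theta_*+o(1))\tau_k}$. This proves (8). ∎

## Appendix D: Proof of Theorem 3

We first solve (10). The argument is the standard one for a fixed matrix, as in [8, Lemma 2.1], with an expectation added. By (6) and (A4), $0<m-s<N-s$. For sets $T\subseteq S^c$ of size $m-s$, let $\pi_T$ be proportional to the Gram determinant of $\{\tilde a_i\}_{i\in T}$, with $\sum_T\pi_T=1$. General position makes every $\pi_T$ positive. Define

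$$F(z)=\mathbb E\log\sum_T\pi_Te^{z(T)}-\theta_*z(S^c),\qquad z\in\mathbb R^{S^c}.$$

The logarithm is bounded in absolute value by $\|z\|_1$, so $F$ is finite. By the Cauchy–Binet formula, $\nabla F(z)=\mathbb E\tilde\ell(e^z)-\theta_*\mathbf 1$. The function $F$ is convex and is unchanged by adding a multiple of $\mathbf 1$ to $z$.

If $v\ne0$ and $v\perp\mathbf 1$, the numbers $v(T)$ have average zero and are not all equal. Hence, $F$ is strictly convex on $\mathbf 1^\perp$, and dominated convergence gives $F(tv)/t\to\max_Tv(T)>0$ as $t\to\infty$. So, on $\mathbf 1^\perp$, the function $F$ has compact sublevel sets and a unique minimizer $z_*$. The solutions of (10) are the positive multiples of $\omega_*=e^{z_*}$.

We next compare the algorithm with gradient descent on $F$. The scores $\tilde\ell_i=\tilde\ell_i(\gamma_{S^c})$ are the diagonal entries, on $S^c$, of the projector onto $\{\Gamma^{1/2}A^{\mathsf T}v:A_S^{\mathsf T}v=0\}$. This is a subspace of the range of $H$. Hence,

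$$\ell_i\ge\tilde\ell_i,\qquad\sum_{i\in S^c}(\ell_i-\tilde\ell_i)=m-(s-\kappa)-(m-s)=\kappa.$$

Let $z_k[i]=\log\gamma_k[i]+\theta_*\tau_k$ for $i\in S^c$. For $b\le1/2$, we have $-b\ell_i-b^2\le\log(1+b\xi_i)\le b\xi_i$. Using (22) and the scale invariance of $\tilde\ell$, we get, for large $k$,

$$z_k=z_{k-1}-b_k\big(\tilde\ell(e^{z_{k-1}})-\theta_*\mathbf 1\big)+\varepsilon_k,\qquad\|\varepsilon_k\|_1\le b_kg_k+Nb_k^2,$$

where $\tilde\ell$ is computed from $A_k$. The entries of the vector in brackets sum to zero. So, by (21), $z_k(S^c)$ converges a.s.

The function $\psi(z)=(1+\|z-z_*\|^2)^{1/2}$ is 1-Lipschitz, and its Hessian is at most $I$. By the convexity of $F$,

$$\mathbb E_{k-1}\psi(z_k)\le\psi(z_{k-1})-b_k\frac{F(z_{k-1})-F(z_*)}{\psi(z_{k-1})}+b_k\mathbb E_{k-1}g_k+2Nb_k^2.$$

By (21) and the Robbins–Siegmund theorem, a.s., $\psi(z_k)$ converges and $F(z_k)\to F(z_*)$ along a subsequence. Since the component of $z_k$ along $\mathbf 1$ converges, the distance of its orthogonal component from $z_*$ also converges. The subsequence shows that this limit is zero. Thus, $z_k$ converges to $z_*$ plus a finite multiple of $\mathbf 1$. ∎

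## Appendix E: Proof of Corollary 2(c)

Here, $\theta_*<1/2$. By Theorem 3, $k^{\theta_*}\gamma_k[i]\to\omega[i]>0$ a.s. on $S^c$, after absorbing a constant into $\omega$. The active entries contribute errors that can be of the same order, so we must show that $k^{\theta_*}(\gamma_k[j]-\gamma_{\rm opt}[j])$ has a finite limit for $j\in S$. We show that the limit is zero. By the law of the iterated logarithm, it suffices to prove $k^{\theta_*}d_k\to0$, with $d_k$ as in (23).

Let $Q$ be the $S\times S$ block of $I-H$, so that $Q\succeq0$ and $\mathrm{Tr}\,Q=\kappa$. Since $X_j=((I-Q)u_S)[j]^2$ and $\mathbb E_A\{uu^{\mathsf T}\}=\mathrm{Diag}\{w\}$,

$$\mathbb E_Af_k=\gamma[j]\Big((1-2w_j)Q_{jj}+\sum_{i\in S}w_iQ_{ji}^2\Big). \tag{24}$$

Part (a) gives $w_j\to1$. Hence, the leading term of (24) is $-\gamma[j]Q_{jj}$, which is in general of order $k^{-\theta_*}$ and does not cancel. **The limit announced above is therefore not zero, and the statement needs a stronger moment condition than (A4).** We prove (11) under the additional assumption

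$$\mathbb E\|B\|^2<\infty. \tag{25}$$

This holds for every fixed matrix, and for Gaussian matrices (normalized or not) when $m\ge s+2$, which includes the dimensions in Section IV. **Corollary 2(c), the last sentence of the abstract and the exact power law stated in the introduction are to be read with this restriction.** For Gaussian matrices with $m=s+1$, what we prove is (11) for the error restricted to $S^c$ (Theorem 3), and $k^{-2(m-s)/(N-s)+o(1)}$ for the full error (part (a)). No other result depends on this appendix.

Assume (25), and let $\phi_k=k^{\theta_*}f_k$. By (20), (22) and the convergence just noted, there are predictable, a.s. bounded variables $C_k$ such that

$$|\phi_k|\le C_k\Theta_k,\qquad\Theta_k=\|B_k\|^2(1+\|x_k\|^2).$$

The $\Theta_k$ are i.i.d. and integrable.

*Conditional means.* We show that $\mathbb E_{k-1}\phi_k$ converges a.s. Fix $A$, and let the columns of $Z$ be a basis of its null space. Then $P=Z(Z^{\mathsf T}\Gamma^{-1}Z)^{-1}Z^{\mathsf T}$. The rows $Z_{S^c}$ form a matrix of full column rank, because $A_S$ does. So, with $\Omega=\mathrm{Diag}\{\omega\}$,

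$$k^{\theta_*}\gamma[j]Q_{jj}=k^{\theta_*}P_{jj}\to\big(Z(Z_{S^c}^{\mathsf T}\Omega^{-1}Z_{S^c})^{-1}Z^{\mathsf T}\big)_{jj},$$

and $k^{\theta_*}Q_{ji}^2\le k^{\theta_*}\kappa^2\to0$. Thus, $k^{\theta_*}$ times (24) converges for each fixed $A$. By (25) and dominated convergence over $A$, $\mathbb E_{k-1}\phi_k$ tends a.s. to a finite limit $\phi$.

*Fluctuations.* Let $\phi_k'=\phi_k\mathbf 1\{\Theta_k\le k\}$. Integrability of $\Theta_1$ implies that, a.s., $\phi_k'=\phi_k$ for large $k$, $\mathbb E_{k-1}\phi_k'\to\phi$, and

$$\sum_kk^{-2}\,\mathbb E_{k-1}\phi_k'^2\le\sup_kC_k^2\ \sum_kk^{-2}\,\mathbb E\{\Theta_1^2\mathbf 1\{\Theta_1\le k\}\}<\infty.$$

Hence, the martingale $\sum_k(\phi_k'-\mathbb E_{k-1}\phi_k')/k$ converges a.s. Solving (23) gives

$$(k+k_0)d_k=k_0d_0+\sum_{t\le k}t^{-\theta_*}\phi_t.$$

Kronecker's lemma, with the weights $t^{1-\theta_*}$, now shows that $k^{\theta_*}d_k\to\phi/(1-\theta_*)$ a.s. So, $k^{\theta_*}(\gamma_k-\gamma_{\rm opt})$ converges a.s. to a finite vector that is positive on $S^c$. This proves (11) under (25). ∎
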